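# When is a probability set a probability gap model?

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Probability sets and choices
3. Representations of exact probability sets
4. Appendix: proof of Theorem 3.6

## 1 Introduction

There are two familiar ways to model the consequences of a decision rule. The first fixes the distribution of observations, and the distribution of consequences given observations and decisions, and inserts the rule between them. The second fixes a controlled Markov chain and asks for its steady state under the rule. A clinic may need the second kind of model, because its treatment rule changes the mix of patients who come back.

Johnston (2021) develops the first approach using *probability gap models*. The model is a set of probability measures. A choice of decision rule is another such set, namely all measures under which decisions follow the rule. The consequences of the choice are found by intersecting the two. Johnston's main models, *probability combs*, are specified by fixed conditional probabilities, but the operation of intersection makes sense for any probability set. This suggests a question:

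> Which convex probability sets meet every choice in exactly one measure?

Convexity holds for every set specified by marginals and conditionals. It says that tossing a coin between two choices achieves nothing that a third choice could not, which is the conclusion of Kuhn's theorem on behavioural strategies (Kuhn, 1953). Without it there is nothing to classify. On a finite space, we could assign an arbitrary strictly positive distribution of observations to each choice.

The question does not mention time or repetition. Nevertheless, its answer is that the second approach supplies the models.

- With finitely many observations and decisions, these sets are precisely the steady states of *nested* controlled Markov chains (Theorem 3.1). A single chain is not always enough.
- Suppose observations take values in a Polish space, decisions and consequences in compact spaces, the set is closed, and observation densities are bounded above and away from zero. Then a single jump process is enough. Moreover, the probability of consequences given observations and decisions is the same for every choice, so the existence of a causal effect is a conclusion (Theorem 3.6).
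- For finite sequences of decisions, under a positivity condition, the sets are combs in which each observation may respond to an independent replica of the future (Theorem 3.9).

## 2 Probability sets and choices

### 2.1 Section outline

We define exact probability sets, introduce the models that will represent them, give examples, and compare with earlier work.

All spaces are standard Borel, and $\Delta(\Omega)$ is the set of probability measures on $\Omega$. Observations, decisions and consequences are the coordinate variables $\mathsf X,\mathsf D,\mathsf Y$ on $X\times D\times Y$. Superscripts denote marginals. For a measure $\mu$ and a kernel $\mathbb K$, the *copy product* $\mu\odot\mathbb K$ is the joint measure $\mu(d\omega)\mathbb K(d\omega'|\omega)$, and $\mu\mathbb K$ is its second marginal. We write $\mu(f)$ and $\mathbb Kf$ for integrals of $f$. A measure *charges* a set if it gives that set positive mass.

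### 2.2 Exact probability sets

**Definition 2.1 (Choice).** A choice is a Markov kernel $\alpha$ from $X$ to $D$. It defines the probability set
$$[\alpha]=\{\mu:\ \mu^{\mathsf{XD}}=\mu^{\mathsf X}\odot\alpha\}.$$

**Definition 2.2 (Exactness).** A probability set $C$ is *exact* if $C\cap[\alpha]$ has exactly one element for every choice $\alpha$. We call this element $\mu_\alpha$.

By disintegration, every measure in an exact set is $\mu_\alpha$ for some $\alpha$. If $C$ is convex and exact, then so is its set of $(\mathsf X,\mathsf D)$-marginals, and marginalisation is an affine bijection between the two.

In the finite classification we therefore omit $\mathsf Y$. We also allow the possible decisions to depend on the observation. Thus $\Omega\subset X\times D$ is a union of nonempty blocks $B_x=\{\mathsf X=x\}$. A choice selects $\alpha_x\in\Delta(B_x)$ for each $x$, and $[\alpha]$ is the convex hull of the $\alpha_x$.

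### 2.3 Steady state models

**Definition 2.3 (Steady state model).** Let $\mathbb K$ and $\mathbb L$ be Markov kernels from $X\times D$ to $X$ and to $Y$ respectively, and let $h:X\to[1,\infty)$ be Borel. The associated steady state model is the set of probability measures $\mu$ such that $\mu=\mu^{\mathsf{XD}}\odot\mathbb L$, $\mu^{\mathsf X}(h)<\infty$ and
$$\int_B h\,d\mu^{\mathsf X}=\int h(x)\,\mathbb K(B|x,d)\,d\mu^{\mathsf{XD}}(x,d)\qquad\text{for all Borel }B\subset X.\tag{1}$$

Equation (1) is the balance equation of a process that leaves $x$ at rate $h(x)$ and jumps according to $\mathbb K$. A steady state model is convex, and it is exact when each choice has one steady state. A comb with one gap is the case where $h=1$ and $\mathbb K$ ignores its input.

On finite spaces we can iterate this construction. Call a nonempty set $S\subset\Delta(B)$ *linear* if $S=\Delta(B)\cap\operatorname{span}S$. Suppose $S_1,\dots,S_n$ are linear sets on disjoint finite blocks $B_1,\dots,B_n$. Their *join* is the convex hull of their union. A *selection* is a tuple $p=(p_i)$ with $p_i\in S_i$, and $[p]$ is the convex hull of the $p_i$.

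**Definition 2.4 (Steady join).** A Markov kernel $\mathbb K$ from $\bigcup_iB_i$ to $\{1,\dots,n\}$ is *unichain* if, for every selection $p$, the stochastic matrix with rows $p_i\mathbb K$ has only one stationary distribution. For such a kernel, the *steady join* of $S_1,\dots,S_n$ consists of the measures $\mu$ in their join that satisfy
$$\mu\mathbb K(i)=\mu(B_i)\qquad\text{for all }i.\tag{2}$$

Joins and steady joins of linear sets are linear.

**Definition 2.5 (Nested steady state model).** Start with the sets $\Delta(B_x)$, $x\in X$. Repeatedly replace two or more sets by a steady join of them, until one set remains. A set obtained in this way is a nested steady state model.

Informally, each inner chain reaches its steady state before the chain containing it moves.

### 2.4 Examples of steady state models

A choice is *blind* if it ignores the observation. For discrete combs with one gap, blind choices reveal the whole model. They cannot reveal whether the model is a comb.

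**Example 2.6 (Feedback hidden from blind choices).** Let $X=D=\{0,1\}$ and $h=1$. Let $\mathbb K$ move to $x+d$ modulo 2 with probability $3/4$, and to the other state otherwise. Under every blind choice $\mathsf X$ is uniform, just as in a comb with uniform observations. Under the choice $d=x$, however, $\mathsf X=0$ has probability $3/4$.

**Example 2.7 (Nesting is necessary).** Let $X=\mathbb Z_3\cup\{*\}$ and $D=\{+1,-1\}$. Join the three observations in $\mathbb Z_3$ by the transition $x\mapsto x+d$. Every closed class has at least two states, so this kernel is unichain.

Now join the result with $*$. The triangle always moves to $*$. The state $*$ moves to the triangle with probability $1$ if $d=+1$, and with probability $1/2$ if $d=-1$. In this nested model, $*$ has probability between $1/2$ and $2/3$.

Suppose every measure in the model satisfied (1) for a single pair $(h,\mathbb K)$. Any $x\in\mathbb Z_3$ has probability zero when the other two states point at each other, whatever is decided at $*$. Hence $\mathbb K(x|*,d)=0$ for every $x\in\mathbb Z_3$ and every $d$. But then a point mass at $(*,d)$ also satisfies (1), although it is not in the model.

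### 2.5 Models similar to steady state models

It is classical that the steady states of a finite Markov decision process form a polytope (Manne, 1960; Derman, 1970). Müller and Montúfar (2021) give a recent geometric account. Our question concerns the converse.

The closest earlier results come from the theory of Leontief substitution systems and hidden K-matrices (Veinott, 1968; Pang, 1979). This theory connects linear programs over combinatorial products of simplices with discounted Markov decision processes (Morris, 2012; Klaus, 2014). It essentially covers finite polyhedral models with one decision in which every observation always has positive probability, and we do not claim that case as new. Theorem 3.1 assumes neither polyhedrality nor positivity, and Example 2.7 shows that the classical conclusion then fails. We know of no earlier counterpart of Theorem 3.6 on general spaces, or of Theorem 3.9 for sequences.

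Chains on several time scales go back at least to Simon and Ando (1961). The passage from a positive kernel to a Markov kernel in the appendix adapts the similarity transformation of Veinott (1969). The limit over partitions that precedes it is modelled on the Riesz–Kantorovich formula.

Environments that respond to an agent's rule are also studied as Newcomblike problems. Cooper, Oesterheld and Conitzer (2024) characterise the dependence on a rule that can be produced by sampling it finitely many times. Here no sampling mechanism is assumed, and one is derived from convexity.

## 3 Representations of exact probability sets

### 3.1 Finitely many observations

**Theorem 3.1 (Representation of finite exact sets).** *A probability set on a finite $\Omega\subset X\times D$ is convex and exact if and only if it is a nested steady state model. In particular, every convex exact set is a polytope.*

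We will find the innermost chain, merge its states, and repeat. The following definition supports this induction.

**Definition 3.2 (Exactness over linear sets).** A set $C$ is *exact over* linear sets $S_1,\dots,S_n$ if it lies in their join and meets $[p]$ in exactly one measure $\mu_p$ for every selection $p$. A selection is *interior* if each $p_i$ is in the relative interior of $S_i$.

**Lemma 3.3 (Interior selections).** *Let $C$ be convex and exact over $S_1,\dots,S_n$, and suppose each block is charged by some measure in $C$. Let $\alpha$ be an interior selection.*

1. *A linear functional that vanishes at every $\alpha_i$ and is nonnegative on $C$ vanishes on every $S_i$.*
2. *The measure $\mu_\alpha$ charges every block.*
3. $\operatorname{span}C\cap\operatorname{span}\{\alpha_1,\dots,\alpha_n\}=\mathbb R\mu_\alpha$.

*Proof.* Let $\psi$ be a functional as in part 1, and let $T$ be the set of $i$ such that $\psi$ is not identically zero on $S_i$. Since $\alpha_i$ is interior, for each $i\in T$ there is $\beta_i\in S_i$ with $\psi(\beta_i)<0$.

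Given any selection $p$, let $p'$ agree with $\beta$ on $T$ and with $p$ elsewhere. As $\psi(\mu_{p'})\ge0$, the measure $\mu_{p'}$ charges no block in $T$. It therefore lies in $[p]$ and equals $\mu_p$. So no measure in $C$ charges a block in $T$, and $T$ is empty.

Now define $z(\mu)=\mu-\sum_i\mu(B_i)\alpha_i$. The convex set $z(C)$ contains $0$. By part 1, every linear functional that is nonnegative on $z(C)$ vanishes on it. Thus $0$ is in its relative interior.

For $\mu\in C$ we can therefore find $t>0$ and $\mu'\in C$, depending only on $z(\mu)$, with $z(\mu')=-tz(\mu)$. Convexity and exactness give
$$\frac{\mu'+t\mu}{1+t}=\mu_\alpha.$$
This proves part 2, and shows that $z$ is injective on $C$.

Finally, let $v\in\operatorname{span}C$ have $z(v)=0$. The vector $v-v(\Omega)\mu_\alpha$ has total mass zero, so by convexity it is a multiple of a difference of two members of $C$. It is annihilated by $z$, so it is zero. This proves part 3. $\square$

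**Lemma 3.4 (Merging blocks).** *Let $C$ be convex and exact over $S_1,\dots,S_n$, with $n\ge2$. There are a set $I$ of at least two indices and a steady join $S_I$ of $(S_i)_{i\in I}$ such that $C$ is exact over $S_I$ together with $(S_j)_{j\notin I}$.*

*Proof.* Write $B_I=\bigcup_{i\in I}B_i$. It suffices to find $I$ and a unichain kernel on $B_I$ such that the restriction to $B_I$ of every $\mu\in C$ satisfies (2).

To see this, take $q\in S_I$ and $p_j\in S_j$ for $j\notin I$. Choose $(p_i)_{i\in I}$ whose convex hull contains $q$. By the unichain property, the restriction of $\mu_p$ to $B_I$ is a multiple of $q$. So $\mu_p$ lies in the convex hull of $q$ and the $p_j$. That hull is contained in $[p]$, so it contains no other member of $C$.

If some block $B_i$ is never charged, take $I=\{i,j\}$ for any $j\ne i$, with the kernel that always moves to $j$. Otherwise Lemma 3.3 applies, and we proceed in three steps.

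*Finding $I$.* For each $i$, consider the relatively open convex set
$$N_i=\Big\{\sum_{j\ne i}t_jp_j:\ t_j>0,\ p_j\text{ in the relative interior of }S_j\Big\}.$$
By parts 2 and 3 of Lemma 3.3, it is disjoint from $\operatorname{span}C$. Separation gives a linear functional $\varphi_i$ that vanishes on $C$ and is positive on $N_i$ (Rockafellar, 1970, Theorem 11.2). In particular, $\varphi_i\ge0$ on $S_j$ for $j\ne i$.

Fix an interior selection $\alpha$, and put
$$G_{ij}=\mu_\alpha(B_j)\,\varphi_i(\alpha_j).$$
The rows of $G$ sum to zero. Its off-diagonal entries are nonnegative, with a positive one in every row. So $G$ generates a finite Markov chain with no absorbing state.

Let $I$ be a closed communicating class of this chain. It has at least two elements, and there are $c_i>0$ with $\sum_{i\in I}c_iG_{ij}=0$ for all $j$. Replace $\varphi_i$ by $c_i\varphi_i$ for $i\in I$. Part 1 of Lemma 3.3 gives
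$$\sum_{i\in I}\varphi_i=0\quad\text{on every }S_j.\tag{3}$$
Also, if $i\in I$ and $j\notin I$, then $\varphi_i(\alpha_j)=0$. Being nonnegative on $S_j$ and zero at an interior point, $\varphi_i$ vanishes on $S_j$.

*Finding the kernel.* Let $i\ne j$ belong to $I$. Since $S_j$ is linear, Farkas' lemma gives a function $q_{ij}\ge0$ on $B_j$ with $\varphi_i(p)=p(q_{ij})$ for $p\in S_j$. Choose $R$ larger than all the sums $\sum_{i\ne j}q_{ij}(\omega)$. For $\omega\in B_j$, set $\mathbb K(i|\omega)=q_{ij}(\omega)/R$ when $i\ne j$, and give the remaining mass to $j$.

For $\mu\in C$ and $i\in I$, equation (3) gives
$$R\big(\mu|_{B_I}\mathbb K(i)-\mu(B_i)\big)=\sum_{j\in I\setminus\{i\}}\big(\varphi_i(\mu|_{B_j})-\varphi_j(\mu|_{B_i})\big)=\varphi_i(\mu)=0.$$
So (2) holds.

*The kernel is unichain.* Under $\alpha$, the kernel can move from $j$ to $i\ne j$ exactly when $G_{ij}>0$. This chain on $I$ is irreducible.

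Suppose some selection $(p_i)_{i\in I}$ gives two distinct closed classes $I_1$ and $I_2$. Extend $p$ by $\alpha$ outside $I$. For $k=1,2$, let $p^k$ agree with $p$ on $I_k$ and with $\alpha$ everywhere else.

Under $p^k$, the class $I_k$ is still closed. Every state of $I$ can reach it, by following a path of the irreducible chain until its first entry into $I_k$. By (2), $\mu_{p^k}$ charges no block in $I\setminus I_k$, and hence belongs to $[p]$.

Exactness now gives $\mu_{p^1}=\mu_{p^2}$. This common measure charges no block of $I$, so it also belongs to $[\alpha]$. That contradicts part 2 of Lemma 3.3. $\square$

*Proof of Theorem 3.1.* If: nested models are convex, and each $\Delta(B_x)$ is exact. Suppose $S_1,\dots,S_n$ are exact on their respective sets of observations. A choice $\alpha$ picks out one $p_i\in S_i$ for each $i$, and their join meets $[\alpha]$ in $[p]$. A unichain kernel has exactly one solution of (2) in $[p]$. So steady joins preserve exactness.

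Only if: start with the sets $\Delta(B_x)$ and apply Lemma 3.4 until one set $S$ remains. A set that is exact over $S$ alone equals $S$. $\square$

**Corollary 3.5 (One join suffices under positivity).** *Let $C$ be convex and exact over $S_1,\dots,S_n$, and suppose every measure in $C$ charges every block. Then $C$ is a single steady join of these sets, with a strictly positive kernel.*

*Proof.* The case $n=1$ is trivial. Otherwise, repeated use of Lemma 3.4 shows that $C$ is linear. Hence $\operatorname{span}C$ misses the join of $(S_j)_{j\ne i}$, which is compact, and $\varphi_i$ can be chosen strictly positive on that join.

With these functionals, the construction in Lemma 3.4 gives $I=\{1,\dots,n\}$. To make each $q_{ij}$ strictly positive, subtract a small multiple of total mass from $\varphi_i$ before applying Farkas' lemma, and add it back afterwards. $\square$

### 3.2 General observations and the existence of causal effects

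When $D$ is uncountable, the measures of an exact set have no common $\sigma$-finite dominating measure. It is then not evident that their conditionals can be assembled into a single kernel.

**Theorem 3.6 (Representation on general spaces).** *Let $X$ be Polish, and let $D$ and $Y$ be compact metric spaces with $|D|\ge2$. Let $C\subset\Delta(X\times D\times Y)$ be weakly closed and exact. Suppose there are $\nu\in\Delta(X)$ and $0<\varepsilon\le M<\infty$ such that*
$$\varepsilon\nu\le\mu^{\mathsf X}\le M\nu\qquad\text{for all }\mu\in C.\tag{4}$$
*Then $C$ is convex if and only if it is a steady state model. In that case, one kernel $\mathbb L$ is the conditional probability of $\mathsf Y$ given $(\mathsf X,\mathsf D)$ under every choice.*

*Proof.* Steady state models are convex. For the converse, we express the probability of each set of observations as its least possible value plus a nonnegative contribution from each decision. These contributions converge to a kernel as $X$ is partitioned more finely. The full proof is in Section 4. $\square$

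The lower bound in (4) cannot be dropped. Example 2.7 shows this for the kernel $\mathbb K$, and the next example shows it for $\mathbb L$. We do not classify exact sets on infinite spaces without (4).

**Example 3.7 (An exact set with no causal effect).** Let $X=D=Y=\{0,1\}$. Require $\mathsf Y=0$ almost surely unless $(\mathsf X,\mathsf D)=(0,1)$, and impose
$$\mu(\mathsf X=0,\mathsf D=1,\mathsf Y=y)=\mu(\mathsf X=1,\mathsf D=y),\qquad y=0,1.$$
These linear constraints give exactly one measure for each $\alpha$, with $\mu^{\mathsf X}(1)=\alpha(1|0)\mu^{\mathsf X}(0)$. When $\alpha(1|0)>0$, the law of $\mathsf Y$ given $(\mathsf X,\mathsf D)=(0,1)$ is $\alpha(\cdot|1)$, which varies with the choice.

**Example 3.8 (Controlled diffusions).** Let $X$ be the $m$-dimensional torus, let $Y$ be a point, and let $b:X\times D\to\mathbb R^m$ be continuous. Let $C$ consist of the probability measures satisfying
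$$\int(\nabla^2f+b\cdot\nabla f)\,d\mu=0\qquad\text{for all smooth }f,$$
where $\nabla^2$ is the Laplacian. This set is convex and weakly closed.

For a bounded Borel drift on the torus, the stationary equation has a unique probability solution. Its density lies between positive constants depending only on $m$ and the bound on the drift (see Bogachev et al., 2015). So Theorem 3.6 applies: a single controlled jump process has exactly the same steady state as the diffusion under every feedback rule.

### 3.3 Sequences of decisions

Let $\Omega=X_1\times D_1\times\dots\times X_n\times D_n\times Y$ be finite, with every $|D_k|\ge2$. Write $\mathsf H_k$ for the history preceding $\mathsf X_k$, and $\mathsf H_{n+1}$ for the history preceding $\mathsf Y$.

A choice now specifies the conditional probability of each $\mathsf D_k$ given $(\mathsf H_k,\mathsf X_k)$. Exactness is defined as before. Call $C$ *positive* if, whenever $\mu\in C$ charges a value $w$ of $\mathsf H_k$ with $k\le n$, it charges $(w,x)$ for every $x\in X_k$.

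**Theorem 3.9 (Combs with feedback).** *A probability set $C$ on $\Omega$ is convex, exact and positive if and only if there are strictly positive Markov kernels $\mathbb K_k$ from $\Omega$ to $X_k$, and a Markov kernel $\mathbb L$, such that $C$ consists of the $\mu\in\Delta(\Omega)$ with $\mu=\mu^{\mathsf H_{n+1}}\odot\mathbb L$ and*
$$\mu(\mathsf H_k=w,\ \mathsf X_k=x)=\sum_{\omega:\ \mathsf H_k(\omega)=w}\mu(\omega)\,\mathbb K_k(x|\omega)\qquad\text{for all }k,w,x.\tag{5}$$

In words, $\mathsf X_k$ is distributed as though a complete trajectory were drawn given the past, and $\mathbb K_k$ were applied to that trajectory. An ordinary comb is the case where $\mathbb K_k$ reads only the past.

*Proof.* We use induction on $n$. For $n=0$ there is one choice, and an exact set is a single measure.

Only if: fix the rules $\gamma$ for stages $2,\dots,n$. They consist of a continuation rule $\gamma_w$ for each $w\in X_1\times D_1$. The measures of $C$ that obey $\gamma$ form a convex set $C_\gamma$, which is exact for the first decision.

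By Theorem 3.1, $C_\gamma$ is an affine image of a polytope. It is therefore compact, and positivity gives (4) with $\nu$ uniform. Apply Theorem 3.6, treating the whole continuation as the consequence. The law of the continuation given $w$ is then a measure $\mathbb L_\gamma(\cdot|w)$ that does not depend on the first rule.

This measure does not depend on $\gamma_{w'}$ for $w'\ne w$ either. Since $|D_1|\ge2$, some first rule charges $w$ and not $w'$. By exactness, changing $\gamma_{w'}$ leaves the resulting measure unchanged. Changing these continuation rules one at a time shows that $\mathbb L_\gamma(\cdot|w)$ depends on $\gamma_w$ alone.

It follows that
$$S_w=\{\mu(\cdot|w):\ \mu\in C,\ \mu(w)>0\}$$
is exact for the remaining stages. It is also convex and positive. By induction it has the asserted form, and in particular it is linear. Doing this for every $w$ defines $\mathbb K_2,\dots,\mathbb K_n$ and $\mathbb L$.

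Let $S_x$ be the join of the sets $S_{(x,d)}$, $d\in D_1$. Each choice $\alpha$ picks out one $p_x\in S_x$ for every $x$, and the join of the $S_x$ meets $[\alpha]$ in $[p]$. Every selection arises in this way. So $C$ is exact over the $S_x$, and Corollary 3.5 supplies $\mathbb K_1$.

If: by induction, the equations for the later stages define exact sets $S_w$. Form the sets $S_x$ as above. For each choice, the strictly positive kernel $\mathbb K_1$ has one stationary mixture of the corresponding $p_x$. So $C$ is exact. Convexity and positivity follow directly from the defining equations. $\square$

## 4 Appendix: proof of Theorem 3.6

### 4.1 Notation and standard facts

Assume $C$ is convex, and let $Q$ be its set of $(\mathsf X,\mathsf D)$-marginals. Until the last subsection, $\mu_\alpha$ denotes the measure in $Q$ for the choice $\alpha$.

Let $E=L^1(\nu;C(D))$. This is the Banach space of Borel functions $g(x,d)$ that are continuous in $d$ and satisfy
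$$\|g\|=\int\max_d|g(x,d)|\,d\nu(x)<\infty.$$
Equalities and inequalities in $E$ hold for all $d$, outside a $\nu$-null set of $x$. Write $\langle g,\mu\rangle=\int g\,d\mu$ and $g_\alpha(x)=\int g(x,\cdot)\,d\alpha(\cdot|x)$.

We work with signed measures whose total variation has $X$-marginal at most a multiple of $\nu$, in the topology generated by $E$. On probability measures with $X$-marginal at most $M\nu$, this is the weak topology, because bounded continuous functions are dense in $E$. The same holds with $D\times Y$ in place of $D$. By tightness, $C$, $Q$ and
$$W=\{\nu\odot\beta:\ \beta\text{ a choice}\}$$
are compact. Marginalisation is thus an affine homeomorphism from $C$ to $Q$.

We use two standard facts.

- For $g\in E$, there are Borel choices that maximise and minimise $g(x,\cdot)$ at each $x$. This is the measurable maximum theorem (Aliprantis and Border, 2006).
- A continuous affine function on a compact convex subset of a locally convex space is a uniform limit of continuous linear functionals plus constants (Phelps, 2001).

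Define $z_\alpha(\mu)=\mu-\mu^{\mathsf X}\odot\alpha$. This linear map is continuous, since $\langle g,z_\alpha(\mu)\rangle=\langle g-g_\alpha,\mu\rangle$.

### 4.2 Affine functions on an exact set

**Lemma 4.1 (Attainable displacements).** *For any choices $\alpha,\beta$, some $\mu\in Q$ satisfies $z_\alpha(\mu)=\varepsilon(\nu\odot\beta-\nu\odot\alpha)$.*

*Proof.* Let $g\in E$ and let $\gamma$ maximise $g$. Since $\max_dg-g_\alpha\ge0$, equation (4) gives
$$\langle g,z_\alpha(\mu_\gamma)\rangle=\int(\max_dg-g_\alpha)\,d\mu_\gamma^{\mathsf X}\ge\varepsilon\int(g_\beta-g_\alpha)\,d\nu.$$
So no $g$ strictly separates the required point from the compact convex set $z_\alpha(Q)$. $\square$

**Lemma 4.2 (Injectivity).** *Every probability measure in the affine hull of $Q$ belongs to $Q$. For every $\alpha$, the map $z_\alpha$ is injective on $Q$.*

*Proof.* Suppose the first statement fails. Then some line meets $Q$ in a segment with distinct endpoints $\mu,\mu'$, while $\mu+t(\mu-\mu')\ge0$ for some $t>0$. Hence $\mu'\le c\mu$ for $c=(1+t)/t$.

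Write $\mu=\mu_\alpha$. Then $z_\alpha(\mu')\le cM\,\nu\odot\alpha$. So $\nu\odot\alpha-z_\alpha(\mu')/(cM)$ is a nonnegative measure with $X$-marginal $\nu$, and has the form $\nu\odot\beta$.

Lemma 4.1 gives $\mu''\in Q$ with $z_\alpha(\mu'')=-sz_\alpha(\mu')$, where $s=\varepsilon/(cM)$. By convexity and exactness, $(\mu''+s\mu')/(1+s)=\mu$. Thus $\mu''=\mu+s(\mu-\mu')$ lies beyond the endpoint $\mu$, a contradiction.

Now let $\alpha$ be arbitrary, and suppose $\mu,\mu'\in Q$ have the same image under $z_\alpha$. Then $\mu-\mu'=(f\nu)\odot\alpha$, where $f$ is bounded and $\nu(f)=0$. If $f\ne0$, there is a largest $t$ with $\mu_\alpha^{\mathsf X}+tf\nu\ge0$. By the first statement, $\mu_\alpha+t(\mu-\mu')\in Q$, so its $X$-marginal is at least $\varepsilon\nu$. Since $f$ is bounded, $t$ can be increased. Hence $f=0$. $\square$

**Lemma 4.3 (Representation of affine functions).** *For every choice $\alpha$ and continuous affine function $\Phi$ on $Q$, there is a unique $a\in E$ with $a_\alpha=0$ and*
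$$\Phi(\mu)=\Phi(\mu_\alpha)+\langle a,\mu\rangle\qquad\text{for all }\mu\in Q.\tag{6}$$
*If $\mu_\alpha$ minimises $\Phi$, then $\min_da=0$ almost everywhere.*

*Proof.* For $\rho\in W$, let $\sigma(\rho)$ be the unique $\mu\in Q$ with $z_\alpha(\mu)=\varepsilon(\rho-\nu\odot\alpha)$. The map $\sigma$ is affine. It is continuous because $z_\alpha$ is a continuous injection on the compact set $Q$.

Choose $g_n\in E$ such that $\langle g_n,\cdot\rangle$ converges uniformly on $W$ to $\Phi\circ\sigma$. Put $a_n=(g_n-(g_n)_\alpha)/\varepsilon$. Then $\varepsilon\langle a_n,\rho\rangle$ converges uniformly to $\Phi(\sigma(\rho))-\Phi(\mu_\alpha)$.

If $g_\alpha=0$, then $\max_d|g|\le\max_dg-\min_dg$, and so $\|g\|\le2\sup_{\rho\in W}|\langle g,\rho\rangle|$. Hence $(a_n)$ is Cauchy in $E$. Its limit $a$ satisfies $a_\alpha=0$ and
$$\langle a,\sigma(\rho)\rangle=\langle a,z_\alpha(\sigma(\rho))\rangle=\varepsilon\langle a,\rho\rangle.$$
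This proves (6) on $\sigma(W)$.

For a general $\mu=(\pi\nu)\odot\gamma\in Q$, put $\beta=\alpha+(\pi/M)(\gamma-\alpha)$. Then
$$(1-\varepsilon/M)\mu_\alpha+(\varepsilon/M)\mu=\sigma(\nu\odot\beta).$$
Both sides of (6) are affine, so (6) holds at $\mu$ too.

Finally, suppose $a_\alpha=0$ and $\langle a,\cdot\rangle\ge0$ on $Q$. Then $\min_da\le0$, while a minimising choice $\gamma$ gives $\mu_\gamma^{\mathsf X}(\min_da)\ge0$. By (4), $\min_da=0$. This proves the last statement. Applying it to the difference of two representations, with both signs, proves uniqueness. $\square$

Put $\delta(a)=\nu(|\min_da|)$ and $\kappa=M+M(1+M)/\varepsilon$.

**Lemma 4.4 (Stability).** *If $a,a'\in E$ and $\langle a-a',\cdot\rangle$ is constant on $Q$, then*
$$\|a-a'\|\le\kappa\big(\delta(a)+\delta(a')\big).$$

*Proof.* Let $t$ be the constant, and put $\eta=\delta(a)+\delta(a')$. We have $\langle a,\mu\rangle\ge\mu^{\mathsf X}(\min_da)$ on $Q$, with equality for a choice minimising $a$. Thus $|\min_Q\langle a,\cdot\rangle|\le M\delta(a)$, and similarly for $a'$. It follows that $|t|\le M\eta$.

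Put $\varphi=a-a'-t$ and $f=\min_da-\min_da'-t$. Evaluating at minimisers of $a$ and of $a'$ gives
$$\min_d\varphi\le f\le\max_d\varphi.$$
The function $\varphi$ integrates to zero under every measure in $Q$. Apply this to choices maximising and minimising $\varphi$, and use (4):
$$\varepsilon\,\nu\big((\max_d\varphi)^+\big)\le M\nu(f^-),\qquad \varepsilon\,\nu\big((\min_d\varphi)^-\big)\le M\nu(f^+).$$
Adding these gives $\varepsilon\|\varphi\|\le M\nu(|f|)\le M(1+M)\eta$. The result follows from $\|a-a'\|\le\|\varphi\|+|t|$. $\square$

### 4.3 Constructing the dynamics

**Lemma 4.5 (A positive kernel).** *There are a measure $j$ with $\varepsilon\nu\le j\le M\nu$, and a kernel $\mathbb A$ of finite nonnegative measures from $X\times D$ to $X$, such that*
$$\mu^{\mathsf X}=j+\mu\mathbb A\qquad\text{for all }\mu\in Q.\tag{7}$$
*The map $f\mapsto\mathbb Af$ is a bounded positive operator from $L^1(\nu)$ to $E$.*

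*Proof.* For Borel $B\subset X$, let $J(B)=\min_{\mu\in Q}\mu^{\mathsf X}(B)$. Lemma 4.3, applied at a minimiser, gives $a^B\in E$ with $\min_da^B=0$ and
$$\mu^{\mathsf X}(B)=J(B)+\langle a^B,\mu\rangle\qquad\text{on }Q.$$
Neither $J(B)$ nor $a^B$ need be additive in $B$. We obtain additive versions by refining partitions.

The space $X$ is Borel isomorphic to a compact zero-dimensional metric space. Let $\mathcal A$ be the countable algebra corresponding to its clopen sets. Every finite, nonnegative, finitely additive measure on $\mathcal A$ extends uniquely to a Borel measure. Take successively finer finite partitions $\mathcal P_n$ generating $\mathcal A$.

For $B\in\mathcal A$ and large $n$, let $J_n(B)$ and $a_n^B$ be the sums of $J(F)$ and $a^F$ over the cells $F\in\mathcal P_n$ contained in $B$. Then
$$\mu^{\mathsf X}(B)=J_n(B)+\langle a_n^B,\mu\rangle\qquad\text{on }Q.$$
Since $J$ is superadditive, $J_n(B)$ decreases to a limit $j(B)$ between $\varepsilon\nu(B)$ and $M\nu(B)$.

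Let $F\in\mathcal P_n$ and $m>n$. As $a_m^F\ge0$,
$$\varepsilon\,\delta(a_m^F)\le\min_{\mu\in Q}\langle a_m^F,\mu\rangle=J(F)-J_m(F).$$
Also $\delta(a^F)=0$. Apply Lemma 4.4 to $a^F$ and $a_m^F$, and sum over the cells in $B$:
$$\|a_n^B-a_m^B\|\le\frac{\kappa}{\varepsilon}\big(J_n(B)-J_m(B)\big).$$
So $a_n^B$ converges in $E$ to some $a_\infty^B\ge0$.

Both $j(B)$ and $a_\infty^B$ are finitely additive on $\mathcal A$. Since $\mathcal A$ is countable, outside one null set of $x$ the function $B\mapsto a_\infty^B(x,d)$ is nonnegative and finitely additive for all $d$. Extend it to a Borel measure $\mathbb A(\cdot|x,d)$, and put $\mathbb A=0$ on the null set. Extend $j$ likewise. Equation (7) holds on $\mathcal A$, and hence on all Borel sets.

If $f\ge0$ and $\mathbb Af\in E$, then (7), applied to a choice maximising $\mathbb Af$, gives
$$\varepsilon\|\mathbb Af\|\le M\nu(f).$$
We know that $\mathbb A1_B\in E$ for $B\in\mathcal A$. Membership of $E$ passes to integrable monotone limits: the displayed bound makes the images Cauchy in $E$, and a subsequence converges uniformly in $d$ for almost every $x$. The monotone class theorem and approximation by simple functions prove the last statement. $\square$

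We now construct $h$ and $\mathbb K$. Set $h_0=0$ and $h_{k+1}=1+\max_d\mathbb Ah_k$. These functions increase and belong to $L^1(\nu)$. If $\gamma$ maximises $\mathbb Ah_k$, then (7) gives
$$\mu_\gamma^{\mathsf X}(h_k)\le\mu_\gamma^{\mathsf X}(h_{k+1})=1+\mu_\gamma^{\mathsf X}(h_k)-j(h_k).$$
Hence $\varepsilon\nu(h_k)\le j(h_k)\le1$. So $h_k$ converges in $L^1(\nu)$ to a function $h$ with $h=1+\max_d\mathbb Ah$.

Choose a finite Borel version $h\ge1$. After setting $\mathbb A=0$ on a further null set of $x$, we have
$$r(x,d):=h(x)-\mathbb Ah(x,d)\ge1\qquad\text{everywhere}.$$
Define
$$\mathbb K(dx'|x,d)=\frac{h(x')}{h(x)}\left(\mathbb A(dx'|x,d)+\frac{r(x,d)}{j(h)}\,j(dx')\right).$$
This kernel has total mass one. For $\mu\in\Delta(X\times D)$ with $\mu^{\mathsf X}(h)<\infty$, equation (1) is equivalent to
$$\mu^{\mathsf X}=\mu\mathbb A+cj,\qquad\text{where }c=\mu(r)/j(h).\tag{8}$$
If $\mu\in Q$, integrating $h$ against (7) gives $\mu(r)=j(h)$. So (8) holds.

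Conversely, suppose $\mu=\mu^{\mathsf X}\odot\alpha$ satisfies (8), with $\mu^{\mathsf X}(h)<\infty$. The signed measure $\tau=\mu^{\mathsf X}-c\mu_\alpha^{\mathsf X}$ satisfies $\tau=(\tau\odot\alpha)\mathbb A$ and $|\tau|(h)<\infty$. Since $\mathbb Ah\le h-1$,
$$|\tau|(h)\le|\tau|(h)-|\tau|(X).$$
Thus $\tau=0$. Comparing total masses gives $c=1$, and so $\mu=\mu_\alpha$. Therefore $Q$ is exactly the set of steady states of $(h,\mathbb K)$.

### 4.4 Constructing the causal effect

Choose distinct $d_0,d_1\in D$ and continuous functions $u_0,u_1\ge0$ on $D$ with $u_0+u_1=1$ and $u_i(d_i)=0$.

Let $G(x,d,y)$ be bounded, Borel, and continuous in $(d,y)$. Identifying $C$ with $Q$, the function $\mu\mapsto\int u_iG\,d\mu$ is continuous and affine. It vanishes for the choice that always selects $d_i$. Let $T_iG\in E$ be its representation in Lemma 4.3 for that choice, and put $T=T_0+T_1$. Then
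$$\int G\,d\mu=\langle TG,\mu^{\mathsf{XD}}\rangle\qquad\text{for all }\mu\in C.\tag{9}$$

By uniqueness in Lemma 4.3, $T$ is linear, and $TG=G$ whenever $G$ does not depend on $y$. By the last statement of that lemma, $T$ is positive.

Let $g\in C(D\times Y)$ satisfy $0\le g\le1$, and let $B\subset X$ be Borel. Then $0\le T(1_Bg)\le1_B$, and likewise for the complement of $B$. The two images sum to $Tg$, so
$$T(1_Bg)=1_B\,Tg.\tag{10}$$
By linearity this holds for every $g\in C(D\times Y)$.

Take a countable dense rational subspace of $C(D\times Y)$ containing $1$ and a dense subset of $C(D)$. Outside one null set of $x$, and for every $d$, the map $g\mapsto Tg(x,d)$ on this subspace is rational-linear, positive, and sends $1$ to $1$. By the Riesz representation theorem, it is integration against a probability measure on $D\times Y$.

Since $T$ fixes functions of $d$, this measure is the product of the point mass at $d$ with a measure $\mathbb L(\cdot|x,d)$ on $Y$. Let $\mathbb L$ be a fixed probability measure on the null set. Then $\mathbb L$ is a Markov kernel, because each $Tg$ is Borel.

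Equations (9) and (10) show that $\mu=\mu^{\mathsf{XD}}\odot\mathbb L$ for every $\mu\in C$. Together with Section 4.3, this identifies $C$ with the steady state model of $(h,\mathbb K,\mathbb L)$ and proves Theorem 3.6. $\square$
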